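\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{\bf\Large Optimal Post Randomization when the category frequencies are public}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix of a Post Randomization Method (PRAM) can be chosen by maximizing Mutual Information under Differential Privacy. This requires the category frequencies to be known. If they are public, however, the closest files that an intruder must tell apart differ by a swap of two records, and the privacy constraint changes. We ask which release is then the most informative. We first show that, for large files, no mechanism acting jointly on all records does better than PRAM. We then find all the optimal matrices, for any number of categories, any frequencies $p$ and any privacy level $\alpha\le 1.59$. The optimal information per record is
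\[
H(p)-h(\alpha)+\max_{t_1+\dots+t_S=\alpha}\ \sum_{a=1}^S p_a\,h(t_a),
\]
where $h(t)$ is the entropy of the exponential distribution truncated to $[0,t]$. It is attained by an explicit invertible matrix, built by laying out the categories in any order as arcs of lengths $t_a$ on a circle. This matrix is within $1.5\times10^{-4}$ nats of optimal up to $\alpha=2$, and can fail to be optimal at $\alpha=3$. The formula also gives the largest Mutual Information of a contingency table with one given margin and bounded odds ratios.
\end{abstract}

\section{Introduction}

An agency that publishes microdata usually publishes tables as well. The number of respondents in each region, for example, is often released exactly, and what remains confidential is which respondent lives where. Two classical techniques protect this assignment. Data swapping \citep{DR82} exchanges values between records. \emph{Post Randomization} \citep{Gou98} treats the records independently and replaces category $a$ by $z$ with probability $M_{az}$.

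\citet{ABC20} proposed to select the matrix $M$ that maximizes the Mutual Information between the raw and the released file, subject to Differential Privacy. In general their solution depends on the category probabilities $p$. In practice, as in their census example, the available value of $p$ is the vector of frequencies of the confidential file. A curator may freely tune $M$ to this vector if it is public. But two files with the same frequencies never differ in exactly one record, so among the files that remain possible the usual definition of Differential Privacy compares nothing. The closest such files differ by a swap.

In this work we ask what becomes of the program of \citet{ABC20} when it is swaps that must be hidden. There are two questions. The records are now dependent and the curator holds all of them, so is it still best to randomize them one at a time? If so, with which matrix?

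The answer to the first question is yes, asymptotically, at every privacy level. The matrix is constrained only through its odds ratios, which must not exceed $e^\alpha$. These constraints are bilinear, so the linear programming methods developed for ordinary Differential Privacy do not apply. The problem nevertheless has an explicit solution for every $p$ when $\alpha\le1.59$. One splits $\alpha$ among the categories by solving a scalar equation, and places the categories on a circle of length $\alpha$. Given the released value, the true category is then located by an exponential step along the circle. All circular orders are equally good, and there are no other solutions. Each column of the optimal matrix takes as many distinct values as there are categories, whereas two values suffice under ordinary Differential Privacy.

Section~\ref{sec:2} recalls the related literature. Section~\ref{sec:3} sets up the problem, states the results and works out some examples. Section~\ref{sec:4} compares the new matrix numerically with the known ones, and Section~\ref{sec:5} lists what remains open. The proofs are in the Appendix.

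\section{Literature Review}\label{sec:2}

\subsection{PRAM and Mutual Information}

Logarithms are natural, $H$ is the Shannon entropy and $D_{KL}$ is the Kullback--Leibler divergence. Let $X$ take $S\ge2$ values with positive probabilities $p=(p_1,\dots,p_S)$, and let $Z$ be drawn from row $X$ of a stochastic matrix $M$. We write $I(p,M)=H(p)-H(X|Z)$ for the Mutual Information. PRAM satisfies $\varepsilon$-Differential Privacy \citep{Dwo06} exactly when $M_{az}\le e^\varepsilon M_{bz}$ for all $a,b,z$.

\citet{ABC20} maximize $I(p,M)$ under this constraint over the matrices whose rows are constant off the diagonal. Their family includes randomized response \citep{War65}, for which $M_{az}\propto\exp(\varepsilon\,\mathbb I(a=z))$. For unrestricted matrices, \citet{KOV16} prove that some optimum is a \emph{staircase} matrix, with at most two values in each column. They find it by a linear program with $2^S$ variables, and identify it when $\varepsilon$ is small enough or large enough in terms of $p$. \citet{Wan16} solve the case of uniform $p$. See \citet{NPL26} for a recent account of the geometry of this problem.

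\subsection{Differential Privacy with public frequencies}

Let $f=(f_1,\dots,f_S)$ be positive integers with sum $n$. Let $\mathcal X_f$ be the set of files $x\in\{1,\dots,S\}^n$ in which category $a$ occurs $f_a$ times.

\begin{definition}[$\alpha$-swap privacy]\label{def:swap}
A mechanism $Q$ on $\mathcal X_f$ is $\alpha$-swap private if $Q(A|x)\le e^\alpha Q(A|x')$ for every event $A$ and all $x,x'\in\mathcal X_f$ that differ by the exchange of two entries.
\end{definition}

This is the simplest case of the neighbours induced by exactly released statistics, introduced by \citet{KM11} and developed by \citet{HMD14}. \citet{BGM25} prove guarantees of a related kind for data swapping, and \citet{LR26} design additive noise that respects published totals. One may also require the ratio of probabilities to be at most $\exp(\alpha d_H(x,x')/2)$ for all pairs in $\mathcal X_f$, where $d_H$ is the Hamming distance. That requirement is stronger. Our upper bounds therefore apply to it, but we claim attainment only for Definition~\ref{def:swap}.

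\subsection{Bounded odds ratios}\label{sub:BR}

The condition on $M$ that will arise is
\begin{equation}\label{OR}
M_{az}M_{bz'}\le e^\alpha M_{bz}M_{az'}\qquad\text{for all }a,b,z,z'.
\end{equation}
It says that $M$ has projective diameter at most $\alpha$ in the sense of \citet{Bir57}. In the privacy literature it is the \emph{bounded range} property of \citet{DR19}, applied to a single record. It is implied by $\alpha/2$-Differential Privacy. Summing over $z'$ shows that it implies $\alpha$-Differential Privacy.

The sharp results known to us under \eqref{OR} concern two rows at a time. The largest Kullback--Leibler divergence between two rows is $\frac{\alpha}{e^\alpha-1}-1-\log\frac{\alpha}{e^\alpha-1}\sim\alpha^2/8$ \citep{DDR20}, and the largest R\'enyi divergences are given by \citet{HM25}. The first quantity is an upper bound on $I(p,M)$, but we shall see that for small $\alpha$ it is too large by a factor of at least three. To our knowledge, neither the maximum of $I(p,M)$ under \eqref{OR} nor its maximizers have been determined before.

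\section{The most informative release when frequencies are public}\label{sec:3}

\subsection{Model}

Suppose, as in \citet{ABC20}, that the records are independent and identically distributed. Given the frequencies $f$, the file $X_{1:n}$ is then uniform on $\mathcal X_f$, whatever the population probabilities are. With this distribution we consider the program
\begin{equation}\label{program}
V_\alpha(f)=\sup\{I(X_{1:n},Z):\ Z\sim Q(\cdot|X_{1:n}),\ Q\text{ is $\alpha$-swap private}\}.
\end{equation}
The output $Z$ is arbitrary. It may be a swapped file, a synthetic file or a list of noisy statistics.

For PRAM we have $Q(z_{1:n}|x)=\prod_iM_{x_iz_i}$, and a swap changes only two factors. This gives the following.

\medskip
\noindent\textbf{Fact 1}: PRAM with matrix $M$ is $\alpha$-swap private if and only if $M$ satisfies \eqref{OR}.
\medskip

Let $C_\alpha(p)$ be the supremum of $I(p,M)$ over the stochastic matrices with $S$ rows and finitely many columns that satisfy \eqref{OR}. Our first result is that more general mechanisms gain nothing to first order in $n$.

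\begin{proposition}\label{prop:reduction}
Fix $\alpha>0$ and $S\ge 2$. If $n\to\infty$ and $f/n\to p$, where $p$ has positive entries, then $V_\alpha(f)/n\to C_\alpha(p)$.
\end{proposition}

\subsection{The optimal matrix}

The density $e^{-u}/(1-e^{-t})$ on $[0,t]$ has mean and differential entropy
\[
\mu(t)=1-\frac{t}{e^t-1},\qquad h(t)=\mu(t)+\log(1-e^{-t}).
\]
Comparison with the uniform density gives $\mu(t)\le t/2$ and $h(t)\le\log t$. The derivative
\[
h'(t)=\frac{t}{(e^t-1)(1-e^{-t})}=\frac1t\left(\frac{t/2}{\sinh(t/2)}\right)^2
\]
decreases strictly from $\infty$ to $0$. Call $t=(t_1,\dots,t_S)$ a \emph{split} if its entries are positive and sum to $\alpha$, and define
\begin{equation}\label{G}
G_\alpha(p)=H(p)-h(\alpha)+\max_{t\text{ a split}}\ \sum_{a=1}^Sp_ah(t_a).
\end{equation}
By strict concavity, the maximum is attained at the unique split for which
\begin{equation}\label{split}
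p_1h'(t_1)=\dots=p_Sh'(t_S)=\lambda
\end{equation}
for some $\lambda>0$. It can be computed by bisection on $\lambda$.

Cut a circle of length $\alpha$ into consecutive arcs of these lengths $t_1,\dots,t_S$. The distance from the start of arc $z$ forward to the start of arc $a$ is
\begin{equation}\label{dist}
d(z,a)=\sum_{k<a}t_k-\sum_{k<z}t_k+\alpha\,\mathbb I(a<z).
\end{equation}
With indices read modulo $S$, define the $S\times S$ \emph{circular matrix} $M^*$ by
\begin{equation}\label{Mstar}
w_a=\frac{p_a}{1-e^{-t_a}},\qquad m_z=w_z-e^{-t_{z-1}}w_{z-1},\qquad M^*_{az}=\frac{m_z\,e^{-d(z,a)}}{(1-e^{-\alpha})\,w_a}.
\end{equation}

\begin{proposition}\label{prop:construction}
For every $\alpha>0$ and every $p$, the matrix $M^*$ is stochastic, positive and invertible. It satisfies \eqref{OR}, and $I(p,M^*)=G_\alpha(p)$. The released value has distribution $m$, and
\begin{equation}\label{posterior}
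\mathbb P(X=a|Z=z)=\pi^z_a:=\frac{e^{-d(z,a)}(1-e^{-t_a})}{1-e^{-\alpha}}.
\end{equation}
Each column of $M^*$ has $S$ distinct entries, the largest being on the diagonal.
\end{proposition}

Thus, given $Z=z$, the true category is the arc reached by a standard exponential step from the start of arc $z$. The next proposition is our main result. Let $\alpha_0=1.5936\ldots$ be the positive root of $\alpha=2(1-e^{-\alpha})$.

\begin{proposition}\label{prop:main}
Let $S\ge2$ and let $p$ be any probability vector with positive entries.
\begin{enumerate}
\item If $0<\alpha\le\alpha_0$, then $C_\alpha(p)=G_\alpha(p)$.
\item In this range the optimal matrices are exactly the circular matrices for the different orderings of the categories. This is up to permuting columns, dividing a column into proportional ones, and adding zero columns.
\item If $\alpha_0<\alpha\le2$, then $G_\alpha(p)\le C_\alpha(p)\le G_\alpha(p)+1.5\times10^{-4}$.
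\end{enumerate}
\end{proposition}

The threshold $\alpha_0$ depends on neither $S$ nor $p$. For $\alpha\le\alpha_0$, the three propositions show that PRAM with the circular matrix solves \eqref{program} up to $o(n)$.

Part 2 also excludes the matrices of the earlier literature in this range. For $S\ge3$ no staircase matrix is optimal, since the columns of $M^*$ have $S$ distinct entries. For $S\ge6$ no matrix in the family of \citet{ABC20} is optimal. Indeed, in that family the ratio of two rows is constant outside two columns, while by \eqref{dist} the ratio of rows $1$ and $4$ of $M^*$ takes two values, each at least three times.

\subsection{Examples}

\subsubsection{Equally frequent categories}

If $p$ is uniform, then $t_a=\alpha/S$ and
\[
M^*_{az}\propto\exp\Big(-\frac\alpha S\,\big((a-z)\bmod S\big)\Big).
\]
The curator subtracts a geometric random variable from the category, modulo $S$. The information retained is $\log S+h(\alpha/S)-h(\alpha)$.

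No other $p$ gives more. We have $(e^h)''=e^hh'\,(h'+1/t-\coth(t/2))<0$, because $h'<1/t$ and $\coth(t/2)>2/t$. Two applications of Jensen's inequality then give
\[
H(p)+\sum_ap_ah(t_a)\le\log\sum_ae^{h(t_a)}\le\log S+h(\alpha/S).
\]
Hence, for $\alpha\le\alpha_0$, every probability table with $S$ rows and all odds ratios at most $e^\alpha$ satisfies
\[
I(X,Z)\le\log S+h(\alpha/S)-h(\alpha)\le\log\frac{\alpha}{1-e^{-\alpha}}+\frac{\alpha}{e^\alpha-1}-1.
\]
The first bound is attained, and the second is its limit as $S\to\infty$. The latter behaves like $\alpha^2/24$, against $\alpha^2/8$ for the bound of Subsection~\ref{sub:BR}.

\subsubsection{Two categories}

For $S=2$ the equality $C_\alpha(p)=G_\alpha(p)$ holds for every $\alpha$. By \eqref{OR}, the posterior log-odds of a feasible matrix lie in an interval of length $\alpha$. For any split, the log-odds of the two distributions $\pi^1,\pi^2$ in \eqref{posterior} differ by $\alpha$, and $\pi^1_1$ runs over $(0,1)$ as $t_1$ runs over $(0,\alpha)$. So there is a split for which every posterior is a mixture of $\pi^1$ and $\pi^2$. Concavity of the entropy and identity \eqref{grouping} in the Appendix give $H(X|Z)\ge h(\alpha)-\sum_ap_ah(t_a)$, as required.

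\subsubsection{Strong privacy}

Put $\Psi(t)=\log t-h(t)=t^2/24+O(t^4)$ and $t_a=\alpha\ell_a$. Formula \eqref{G} becomes
\[
G_\alpha(p)=\Psi(\alpha)-\min_\ell\Big\{D_{KL}(p\|\ell)+\sum_ap_a\Psi(\alpha\ell_a)\Big\}.
\]
Moving $\ell$ away from $p$ costs at least $\frac12\|\ell-p\|_1^2$ in the first term and saves $O(\alpha^2\|\ell-p\|_1)$ in the second. Therefore, uniformly in $S$ and $p$,
\[
C_\alpha(p)=\frac{\alpha^2}{24}\Big(1-\sum_ap_a^3\Big)+O(\alpha^4).
\]
A curator could also hide swaps by using an $\alpha/2$-Differentially Private matrix. The best such matrix retains $\frac{\alpha^2}{8}\max_Ap(A)(1-p(A))+O(\alpha^3)$, where $A$ ranges over sets of categories \citep{KOV16}. Since $3u(1-u)=1-u^3-(1-u)^3$, this leading term is what ours would become after merging the categories into two groups. It is strictly smaller whenever $S\ge3$.

\subsubsection{Weak privacy}

Some restriction on $\alpha$ is necessary in Proposition~\ref{prop:main}. Take $S=3$, uniform $p$ and $\alpha=3$. The circular matrix has rows proportional to permutations of $(1,e^{-1},e^{-2})$ and retains $0.2662$ nats. Randomized response at level $3/2$ also satisfies \eqref{OR} and retains $0.2668$ nats.

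For any $p$ with $S\ge3$, randomized response at level $\alpha/2$ eventually wins. By Fano's inequality it has $H(X|Z)=O(\alpha e^{-\alpha/2})$. The circular matrix has an arc of length at most $\alpha/3$, so its conditional entropy is at least $(h(\alpha)-h(\alpha/3))\min_ap_a$, which is of order $\alpha e^{-\alpha/3}$.

\section{Numerical comparison}\label{sec:4}

Table~\ref{tab} compares three $\alpha$-swap private matrices for ten equally frequent categories. The entries are evaluations of closed formulas. With $\varepsilon=\alpha/2$, let
\[
I_k=\frac{k\varepsilon e^\varepsilon}{ke^\varepsilon+S-k}-\log\frac{ke^\varepsilon+S-k}{S}.
\]
Randomized response retains $I_1$, and the best $\varepsilon$-Differentially Private matrix retains $\max_kI_k$ \citep{Wan16}. The circular matrix retains about two to three times as much as the former, and over a fifth more than the latter.

\begin{table}[h!]
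\centering
\begin{tabular}{|c||c|c|c|}\hline
$\alpha$ & Randomized response & Best $\alpha/2$-private matrix & Circular matrix\\ \hline\hline
$0.5$ & 0.0032 & 0.0078 & 0.0102\\ \hline
$1$ & 0.0146 & 0.0311 & 0.0402\\ \hline
$1.5$ & 0.0369 & 0.0696 & 0.0878\\ \hline
$2$ & 0.0734 & 0.1224 & 0.1499\\ \hline
\end{tabular}
\caption{Mutual Information per record, in nats, for $S=10$ and uniform $p$.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:5}

When the frequencies of a categorical variable are public, PRAM remains asymptotically the most informative private release. For $\alpha\le\alpha_0$ its optimal matrix is given by \eqref{split}--\eqref{Mstar} for every distribution.

Several questions are left open. The largest threshold up to which the circular matrix is optimal for all $p$ lies between $\alpha_0$ and $3$, and we have not determined it. Proposition~\ref{prop:reduction} keeps $S$ fixed and gives no rate, whereas files with many sample uniques call for a version in which $S$ grows with $n$. It would also be useful to treat several overlapping public margins. Finally, our criterion is Mutual Information, and a curator interested in a particular estimator may prefer another matrix. The free choice of the circular order could be used for such a secondary aim.

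\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop:reduction}}

We use the standard bounds $nH(f/n)-S\log(n+1)\le\log|\mathcal X_f|\le nH(f/n)$ \citep[Chapter 11]{CT06}. If $M$ satisfies \eqref{OR}, then by Fact~1
\[
V_\alpha(f)\ge\log|\mathcal X_f|-\sum_{i=1}^nH(X_i|Z_i)\ge nI(f/n,M)-S\log(n+1).
\]
Hence $\liminf V_\alpha(f)/n\ge C_\alpha(p)$.

For the converse we may assume that $Z$ takes finitely many values. Indeed, Mutual Information is the supremum over finite quantizations of $Z$, and quantization preserves privacy. The prior is uniform, so each posterior $\nu$ of $X_{1:n}$ satisfies
\begin{equation}\label{loglip}
\nu(x)\le e^\alpha\nu(x')\quad\text{whenever $x$ and $x'$ differ by a swap.}
\end{equation}
It therefore suffices to prove that $\liminf H(\nu_n)/n\ge H(p)-C_\alpha(p)$ for any sequence of distributions $\nu_n$ on the sets $\mathcal X_f$ that satisfy \eqref{loglip}. We reveal records in random order until the remaining ones are nearly pairwise independent. This device is due to \citet{Mon08} and \citet{RT12}.

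Let $X_{1:n}\sim\nu_n$, let $\sigma$ be an independent uniform permutation, and put $Y_j=X_{\sigma(j)}$ and $\eta_k=H(Y_{k+1}|\sigma,Y_{1:k})$. Then $H(\nu_n)=\sum_{k=0}^{n-1}\eta_k$. By the symmetry between $\sigma(k+1)$ and $\sigma(k+2)$,
\[
\eta_k-\eta_{k+1}=I(Y_{k+1},Y_{k+2}\,|\,\sigma,Y_{1:k})\ge0.
\]
Let $L=\lfloor\sqrt n\rfloor$. Since $0\le\eta_k\le\log S$, there is a $k$ with $n-2L\le k<n-L$ and $\eta_k-\eta_{k+1}\le(\log S)/L$. Fix this $k$. By monotonicity, $H(\nu_n)\ge(n-2L)\eta_k$.

Condition on the first $k$ revealed positions and their values. For unrevealed positions $i\neq j$, let $\pi_i$ and $\pi_{ij}$ be the conditional laws of $X_i$ and of $(X_i,X_j)$. Let $\Gamma_n$ be the empirical distribution of the $n-k$ points $\pi_i$. It is a random probability measure on the simplex, with the following three properties.
\begin{enumerate}
\item We have $\mathbb E\int H\,d\Gamma_n=\eta_k$.
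\item The mean of $\Gamma_n$ tends to $p$ in probability. Indeed, since $f$ is fixed, this mean is the vector of proportions among the unrevealed records. These records form a sample without replacement of size greater than $L$.
\item For $\xi(\pi,\pi')=\sum_{a,b}\big(\pi(a)\pi'(b)-e^\alpha\pi(b)\pi'(a)\big)_+$, we have $\mathbb E\iint\xi\,d\Gamma_n\,d\Gamma_n\to0$.
\end{enumerate}
To check the last property, swap positions $i$ and $j$ in \eqref{loglip} to get $\pi_{ij}(a,b)\le e^\alpha\pi_{ij}(b,a)$. Thus $\xi(\pi_i,\pi_j)\le(1+e^\alpha)\|\pi_{ij}-\pi_i\otimes\pi_j\|_1$, while $\xi(\pi_i,\pi_i)=0$. By the inequalities of Pinsker and Jensen, the expectation is at most $(1+e^\alpha)\sqrt{2(\log S)/L}$.

The probability measures on the simplex form a compact metrizable space. Pass to a subsequence along which $H(\nu_n)/n$ tends to its lower limit and $\Gamma_n$ converges in distribution to some $\Gamma$. The three functionals above are bounded and continuous. So the lower limit is at least $\mathbb E\int H\,d\Gamma$. Moreover, almost surely $\Gamma$ has mean $p$ and $\xi$ vanishes on all pairs of points of its support.

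Fix such a realization. By Carath\'eodory's theorem, there are finitely many points $\gamma^z$ of the support and probability weights $s_z$ with $\sum_zs_z\gamma^z=p$ and $\sum_zs_zH(\gamma^z)=\int H\,d\Gamma$. The matrix $M_{az}=s_z\gamma^z(a)/p_a$ is stochastic, and it satisfies \eqref{OR} because $\xi(\gamma^z,\gamma^{z'})=0$. Therefore $\int H\,d\Gamma=H(p)-I(p,M)\ge H(p)-C_\alpha(p)$. \qed

\subsection{Proof of Proposition \ref{prop:construction}}

By \eqref{split}, for every $a$,
\[
w_a=\lambda\,\frac{e^{t_a}-1}{t_a}>\lambda>\lambda\,\frac{1-e^{-t_a}}{t_a}=e^{-t_a}w_a.
\]
Hence every $m_z$ is positive. For $a+1\ne z$ it also follows that $M^*_{a+1,z}/M^*_{az}=e^{-t_a}w_a/w_{a+1}<1$, which is the claim about the columns.

The sum $t_z+d(z+1,a)$ equals $d(z,a)$ if $z\ne a$, and equals $\alpha$ if $z=a$. Thus
\begin{equation}\label{telescope}
e^{-d(z,a)}-e^{-t_z}e^{-d(z+1,a)}=(1-e^{-\alpha})\,\mathbb I(z=a).
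\end{equation}
This exhibits an inverse of the matrix $(e^{-d(z,a)})$, so $M^*$ is invertible. Multiplying \eqref{telescope} by $w_z$ and summing over $z$ gives $\sum_zm_ze^{-d(z,a)}=(1-e^{-\alpha})w_a$, so $M^*$ is stochastic.

By \eqref{dist}, $\log M^*_{az}$ is the sum of a function of $a$, a function of $z$ and $-\alpha\mathbb I(a<z)$. For $a<b$, the difference $\mathbb I(a<z)-\mathbb I(b<z)$ takes only the values $0$ and $1$. This proves \eqref{OR}.

Let $T$ have the exponential density truncated to $[0,\alpha]$. For fixed $z$, the intervals $[d(z,a),d(z,a)+t_a)$ partition $[0,\alpha)$, and $\pi^z_a$ is the probability that $T$ falls in the interval of $a$. Since $p_aM^*_{az}=m_z\pi^z_a$, the output has law $m$ and the posteriors are the $\pi^z$. Given its interval, $T$ is a translate of an exponential variable truncated to $[0,t_a]$. The chain rule for entropy gives, for any split,
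\begin{equation}\label{grouping}
h(\alpha)=H(\pi^z)+\sum_a\pi^z_a\,h(t_a).
\end{equation}
Averaging with weights $m_z$ yields $H(X|Z)=h(\alpha)-\sum_ap_ah(t_a)$, that is, $I(p,M^*)=G_\alpha(p)$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

The bound on the odds ratios is used through the following lemma. It compares an arbitrary table with one in which the categories are laid out as intervals, in an order that may depend on the column.

\begin{lemma}\label{lem:rank}
Let $y$ and $W$ be real matrices of the same size, with $S$ rows. Suppose that $y_{az}-y_{bz}-y_{az'}+y_{bz'}\le\alpha$ for all $a,b,z,z'$, and that all row and column sums of $W$ vanish. Let $t$ be any split. For each $z$, let $\prec_z$ list the categories by decreasing $W_{az}/t_a$, with ties broken arbitrarily, and put $d_z(a)=\sum_{b\prec_za}t_b$. Then
\[
\sum_{a,z}W_{az}\big(y_{az}+d_z(a)\big)\le0.
\]
If equality holds and there are no ties, then $y_{az}-y_{bz}$ modulo $\alpha$ does not depend on $z$.
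\end{lemma}

\noindent\textbf{Proof}
Put $U_{ab}(z)=t_bW_{az}-t_aW_{bz}=-U_{ba}(z)$. Then $\sum_zU_{ab}(z)=0$ and $\sum_bU_{ab}(z)=\alpha W_{az}$. Let $\theta_{ab}=\max_z(y_{az}-y_{bz})$, so that $\theta_{ab}-\alpha\le y_{az}-y_{bz}\le\theta_{ab}$ for all $z$. We have $U_{ab}(z)\ge0$ if $a\prec_zb$, and $U_{ab}(z)\le0$ if $b\prec_za$. In both cases
\begin{equation}\label{termwise}
U_{ab}(z)\,\big(y_{az}-y_{bz}+\alpha\,\mathbb I(b\prec_za)-\theta_{ab}\big)\le0.
\end{equation}
Sum over $a,b,z$. The terms in $\theta_{ab}$ sum to zero, and the terms in $y$ sum to $2\alpha\sum_{a,z}W_{az}y_{az}$. For the remaining terms, the vanishing row sums give
\[
\sum_z\sum_{b\prec_za}U_{ab}(z)=\sum_{a,z}W_{az}d_z(a)-\sum_{b,z}W_{bz}\big(\alpha-t_b-d_z(b)\big)=2\sum_{a,z}W_{az}d_z(a).
\]
Dividing the total by $2\alpha$ gives the inequality. If there are no ties, then $U_{ab}(z)\ne0$ for $a\ne b$. Equality then forces the second factor in \eqref{termwise} to vanish, so $y_{az}-y_{bz}\equiv\theta_{ab}$ modulo $\alpha$. \qed

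\medskip
By Proposition~\ref{prop:construction}, it remains to prove the upper bounds and to find the cases of equality. Let $M$ satisfy \eqref{OR} and delete its zero columns. Since $M_{az}\le e^\alpha M_{bz}$, the table $P_{az}=p_aM_{az}$ has positive entries.

\medskip
\noindent\emph{Step 1: a convex function.} Let $\phi(y)=(y-1)e^y$. Direct integration gives, for real $c$ and $t>0$,
\begin{equation}\label{average}
\int_0^t\phi(c-u)\,du=e^c(1-e^{-t})\big(c-1-\mu(t)\big)=e^{h(t)}\phi\big(c-\mu(t)\big).
\end{equation}
As $\phi''(y)=(y+1)e^y$, the function $\phi$ is convex only on $[-1,\infty)$. Let $\Phi$ equal $\phi$ there, and equal the tangent line $-(y+3)/e$ for $y<-1$. Then $\Phi$ is convex and continuously differentiable.

The difference $\rho=\Phi-\phi$ vanishes on $[-1,\infty)$, and $\rho''(-1-v)=ve^{-1-v}$ for $v\ge0$. So $\rho$ is nonnegative, nonincreasing and convex, with $\rho(-1-v)\le v^3/(6e)$. Using $e^{h(t)}\le t$, $\mu(t)\le t/2$ and Jensen's inequality,
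\[
e^{h(t)}\rho(c-\mu(t))\le t\,\rho(c-t/2)\le\int_0^t\rho(c-u)\,du.
\]
Adding this to \eqref{average}, we obtain
\begin{equation}\label{average2}
e^{h(t)}\Phi\big(c-\mu(t)\big)\le\int_0^t\Phi(c-u)\,du.
\end{equation}
Finally, $\mu(\alpha)-\alpha=1-\alpha/(1-e^{-\alpha})$. So \eqref{average} with $t=\alpha$ and $c=\mu(\alpha)$, together with the cubic bound on $\rho$, gives
\begin{equation}\label{remainder}
\int_0^\alpha\Phi\big(\mu(\alpha)-u\big)\,du=-e^{h(\alpha)}+R,\qquad0\le R\le\frac1{24e}\Big(\frac{\alpha}{1-e^{-\alpha}}-2\Big)_+^4.
\end{equation}
In particular, $R=0$ for $\alpha\le\alpha_0$.

\medskip
\noindent\emph{Step 2: removing the row and column effects.} Let $K(y)=y^2/2$ for $y\ge-1$, and $K(y)=e^{-y-1}-1/2$ for $y<-1$. Then $K'(y)=e^{-y}\Phi'(y)$, $K\ge0$, and $K(y)\to\infty$ as $|y|\to\infty$. Hence $\sum_{a,z}P_{az}K(y_{az})$ attains its minimum on the affine space of matrices of the form $y_{az}=\log P_{az}-u_a-v_z$. Let $y$ be a minimizer and write
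\[
P_{az}=r_as_ze^{y_{az}},\qquad r_a,s_z>0,\qquad\sum_zs_z=1.
\]
The first order conditions in $u$ and $v$ say that the matrix $P_{az}K'(y_{az})=r_as_z\Phi'(y_{az})$ has zero row and column sums. By \eqref{OR}, $y$ satisfies the hypothesis of Lemma~\ref{lem:rank}.

The function $e^h$ is a continuous increasing bijection from $(0,\infty)$ to $(0,e)$. For $0<\kappa<e/\max_ar_a$, define $t_a$ by
\begin{equation}\label{kappa}
e^{h(t_a)}=\kappa r_a.
\end{equation}
As $\kappa$ increases, $\sum_at_a$ increases continuously from $0$ to $\infty$. Choose $\kappa$ so that $t$ is a split. This split is determined by $M$, and need not be the one in \eqref{split}.

\medskip
\noindent\emph{Step 3: comparison with intervals.} The matrix $W_{az}=s_ze^{h(t_a)}\Phi'(y_{az})$ has zero row and column sums. Let $d_z$ be as in Lemma~\ref{lem:rank}, and put
\[
y^*_{az}=\mu(\alpha)-d_z(a)-\mu(t_a).
\]
The lemma and the vanishing row sums give $\sum_{a,z}W_{az}(y_{az}-y^*_{az})\le0$. By convexity,
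\begin{equation}\label{tangent}
\Phi(y_{az})\le\Phi(y^*_{az})+\Phi'(y_{az})(y_{az}-y^*_{az}).
\end{equation}
Multiply \eqref{tangent} by $s_ze^{h(t_a)}$ and sum. Then apply \eqref{average2} with $c=\mu(\alpha)-d_z(a)$ and $t=t_a$. For each $z$ the intervals $[d_z(a),d_z(a)+t_a)$ partition $[0,\alpha)$, so \eqref{remainder} gives
\begin{equation}\label{upper}
\sum_{a,z}s_ze^{h(t_a)}\Phi(y_{az})\le\sum_{a,z}s_ze^{h(t_a)}\Phi(y^*_{az})\le-e^{h(\alpha)}+R.
\end{equation}
On the other hand, let $\bar y=\sum_{a,z}P_{az}y_{az}$. From $\Phi\ge\phi$ and \eqref{kappa},
\begin{equation}\label{lower}
\sum_{a,z}s_ze^{h(t_a)}\Phi(y_{az})\ge\kappa\sum_{a,z}P_{az}(y_{az}-1)=-\kappa(1-\bar y)\ge-\kappa e^{-\bar y}.
\end{equation}
Combining the two, we get
\begin{equation}\label{key}
\kappa e^{-\bar y}\ge e^{h(\alpha)}-R.
\end{equation}

\medskip
\noindent\emph{Step 4: the bound.} In the definition of Mutual Information, replacing the law of $Z$ by $s$ adds a nonnegative divergence. Hence
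\begin{equation}\label{final}
I(p,M)\le\sum_{a,z}P_{az}\log\frac{P_{az}}{p_as_z}=H(p)+\sum_ap_ah(t_a)-\log\big(\kappa e^{-\bar y}\big).
\end{equation}
If $\alpha\le\alpha_0$, then $R=0$, and \eqref{key} and \eqref{G} give $I(p,M)\le G_\alpha(p)$. This proves part 1.

If $\alpha_0<\alpha\le2$, then $\alpha/(1-e^{-\alpha})-2<0.3131$, so $R<1.48\times10^{-4}$. Also $h(\alpha)>h(3/2)>0$. The bound then exceeds $G_\alpha(p)$ by at most $-\log(1-Re^{-h(\alpha)})<1.5\times10^{-4}$. This proves part 3.

\medskip
\noindent\emph{Step 5: the cases of equality.} Let $\alpha\le\alpha_0$ and $I(p,M)=G_\alpha(p)$. By \eqref{final}, $t$ is the split \eqref{split} and \eqref{key} is an equality. All inequalities used in \eqref{upper} and \eqref{lower} are then equalities, including \eqref{tangent} and the one from Lemma~\ref{lem:rank}.

We have $y^*_{az}>\mu(\alpha)-\alpha\ge-1$, so $\Phi$ is strictly convex near $y^*_{az}$. Equality in \eqref{tangent} therefore forces $y=y^*$. By \eqref{kappa}, column $z$ of $P$ is proportional to $e^{-d_z(a)}(1-e^{-t_a})$.

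Differentiating \eqref{average} in $c$ gives
\[
\frac{W_{az}}{t_a}=\frac{s_z}{t_a}\int_{d_z(a)}^{d_z(a)+t_a}\phi'\big(\mu(\alpha)-u\big)\,du.
\]
For fixed $z$, these are $s_z$ times the averages of a strictly decreasing function of $u\in[0,\alpha]$ over disjoint intervals. So there are no ties. By the last statement of Lemma~\ref{lem:rank}, $d_z(a)-d_z(b)$ modulo $\alpha$ does not depend on $z$. The orders $\prec_z$ are therefore all obtained by cutting one and the same circular order.

Relabel the categories in that order. Every posterior of $M$ is then one of $\pi^1,\dots,\pi^S$. These vectors are linearly independent, since $M^*$ is invertible, and the posteriors of $M$ average to $p$. So the outputs with posterior $\pi^z$ have total probability $m_z$, and merging them turns $M$ into $M^*$.

Conversely, $G_\alpha(p)$ does not depend on the order of the categories, and the column operations in part 2 preserve both \eqref{OR} and $I(p,M)$. All the matrices listed there are thus optimal. \qed

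\end{document}
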